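# Deterministic optimal policies for nonatomic constrained average-cost Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a feasible average-cost Markov decision problem on Borel spaces, with $m$ constraints and a free initial distribution. The cost is inf-compact, all costs are nonnegative and lower semicontinuous, and the transition kernel is weakly continuous and nonatomic. We prove that some deterministic stationary policy is optimal. This gives the main theorem of González-Hernández and Villarreal (2009) as printed, with one policy in place of $m+1$. Their definition of a stable control, however, admits the zero measure. We show that their theorem is false if a nonzero invariant measure is required, and that it is true again if the kernel is dominated by a σ-finite measure.

**Keywords** Markov decision processes · Constraints · Deterministic policies · Stable measures

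**Mathematics Subject Classification** 90C40

## 1 Introduction

We study the minimization of a long-run expected average cost, subject to bounds on $m$ other average costs, when both the policy and the initial distribution may be chosen. We assume feasibility, an inf-compact cost, nonnegative lower semicontinuous costs, and a weakly continuous nonatomic transition kernel (Hypotheses 1 and 2 below).

Under these assumptions, González-Hernández and Villarreal (2009, Theorem 2) state that some optimal solution uses a *stable* control that is a convex combination of $m+1$ deterministic controls. Their Definition 4 calls a control stable if it has an invariant finite signed measure of finite cost, and does not exclude the zero measure. We settle both readings of the statement and repair the second.

- With the definition as printed, every control is stable. Theorem 1(a) proves the statement, with a single deterministic control.
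- If the invariant measure must be nonzero, as was evidently intended, **the statement is false** for every $m$ (Theorem 2). Hence it cannot be proved at that strength.
- If the transition probabilities are also dominated by one σ-finite measure, the intended statement holds, again with a deterministic control (Theorem 1(b)).

Finite randomization is classical for finite and countable state spaces (Beutler and Ross 1985; Sennott 1993; Borkar 1994). In Borel spaces, optimal stable randomized controls are known to exist (Hernández-Lerma et al. 2003). Deterministic optimal policies for unconstrained average costs have been obtained under recurrence conditions (Borkar 2002; Arapostathis and Yüksel 2023), and optimal mixtures have been obtained in continuous time (Guo and Zhang 2016). The results closest to Theorem 1 concern total rewards, for which nonatomicity makes deterministic stationary policies sufficient in discounted and uniformly absorbing models (Feinberg and Piunovskiy 2019; Dufour and Prieto-Rumeau 2025). We have not found Theorem 1(a) or Theorem 2 in the literature.

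The argument of González-Hernández and Villarreal relies on the existence results of Hernández-Lerma et al. (2003) and on three theorems about extreme points (Winkler 1988; Piunovskiy 1997; González-Hernández and Hernández-Lerma 2005). We use none of these. Beyond basic measure theory, Theorem 1 needs only the theorems of Prokhorov, Krein–Milman and Hahn–Banach, and one selection theorem.

Several ideas are borrowed. The dimension count in Lemma 1 goes back to Dubins (1962). Such counts are combined with nonatomicity, for total rewards, by Dufour and Prieto-Rumeau (2025) and López-Caro et al. (2026). The link between extremality and density in $L^1$ is that of Douglas (1964). Lemma 4 uses the filling scheme of Chacon and Ornstein (1960), with an estimate in the manner of Garsia (1965). The counterexample was suggested by a theorem of Jenkinson (2006).

Section 2 fixes the notation. In Sect. 3 we state the control problem and prove Theorem 1. Section 4 contains an application and the counterexample.

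## 2 Preliminaries

A *Borel space* is a Borel subset of a Polish space. All sets and functions below are Borel.

**Definition 1** The *model* consists of:

(a) Borel spaces $\mathbb X$ of states and $\mathbb A$ of actions;

(b) a set $\mathbb K\subset\mathbb X\times\mathbb A$ of admissible pairs, with sections $A(x)$, which contains the graph of a map from $\mathbb X$ to $\mathbb A$;

(c) a stochastic kernel $Q$ on $\mathbb X$ given $\mathbb K$;

(d) costs $d_0=c,d_1,\dots,d_m:\mathbb K\to[0,\infty)$.

**Definition 2** A *control* is a stochastic kernel $\varphi$ on $\mathbb A$ given $\mathbb X$ with $\varphi(A(x)|x)=1$ for all $x$. A *selector* is a map $f$ with $f(x)\in A(x)$ for all $x$; we identify it with the *deterministic* control $\delta_{f(x)}$. A control is *$n$-randomized* if it is a convex combination, with constant weights, of $n$ deterministic controls, not necessarily distinct.

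A policy may be randomized and may depend on the whole history. We identify a control with the stationary policy that uses it at every stage. We write
$$\langle\mu,g\rangle=\int g\,d\mu,\qquad g(x,\varphi)=\int g(x,a)\,\varphi(da|x),\qquad Qu(x,a)=\int u(y)\,Q(dy|x,a).$$
For bounded $u:\mathbb X\to\mathbb R$, put
$$Du(x,a):=u(x)-Qu(x,a).$$

Given a policy and an initial distribution, the *occupation measure* $\gamma_T$ is the average of the laws of $(x_t,a_t)$ over $0\le t<T$. Since $\mathrm E\,Du(x_t,a_t)=\mathrm E\,u(x_t)-\mathrm E\,u(x_{t+1})$, we have
$$|\langle\gamma_T,Du\rangle|\le 2\|u\|_\infty/T. \tag{1}$$

**Definition 3** A finite signed measure $\mu$ on $\mathbb K$ is *invariant* if $\langle\mu,Du\rangle=0$ for all bounded $u$. It is *stable* if, in addition, $c$ is integrable.

Every probability measure on $\mathbb K$ can be written as $\mu=p\otimes\varphi$, where $p$ is its marginal on $\mathbb X$ and $\varphi$ is a control. Let $P(B|x):=Q(B|x,\varphi)$. Then $\mu$ is invariant exactly when $pP=p$. A set $N\subset\mathbb X$ is *absorbing* for $\varphi$ if $P(N|x)=1$ for **every** $x\in N$. An invariant $p\otimes\varphi$ is *ergodic* if each absorbing set has $p$-measure $0$ or $1$.

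We use the following theorem of Blackwell and Ryll-Nardzewski (1963): a Borel subset of $\mathbb X\times\mathbb A$ whose section at each $x$ has positive $\varphi(\cdot|x)$-measure contains the graph of a Borel map. Apply it to $\{(x,a)\in\mathbb K:g(x,a)\le g(x,\varphi)\}$. For each $g:\mathbb K\to[0,\infty]$ and each control $\varphi$, we get a selector $f$ with
$$g(x,f)\le g(x,\varphi)\quad\text{for all }x. \tag{2}$$

## 3 Solution of the control problem

For a policy $\pi$ and an initial distribution $\nu$, let $J_i(\pi,\nu):=\limsup_{T}\langle\gamma_T,d_i\rangle$. Given $k_1,\dots,k_m\ge0$, the control problem (CP) is
$$\text{minimize } J_0(\pi,\nu)\quad\text{subject to } J_i(\pi,\nu)\le k_i,\quad 1\le i\le m.$$
A pair $(\pi,\nu)$ is *feasible* if it meets the constraints and $J_0(\pi,\nu)<\infty$. We denote the infimum of CP by $k_0$.

**Hypothesis 1**

(a) There is a feasible pair.

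(b) The set $\{c\le r\}\subset\mathbb K$ is compact for every real $r$.

(c) The functions $d_1,\dots,d_m$ are lower semicontinuous.

(d) $Qu$ is continuous on $\mathbb K$ whenever $u$ is bounded and continuous.

**Hypothesis 2** The measure $Q(\cdot|x,a)$ is nonatomic for every $(x,a)\in\mathbb K$.

These are the hypotheses of González-Hernández and Villarreal (2009), without their regularity condition on $\mathbb A$, which we do not need.

**Theorem 1** *Assume Hypotheses 1 and 2.*

(a) *There are a selector $f$ and an initial distribution $\nu$ such that $(f,\nu)$ is optimal for CP.*

(b) *If there is a σ-finite measure $\lambda$ with $Q(\cdot|x,a)\ll\lambda$ for all $(x,a)\in\mathbb K$, then $f$ and $\nu$ can be chosen so that, in addition, $\nu\otimes f$ is stable.*

A deterministic control is $(m+1)$-randomized, so Theorem 1 gives both positive claims of the introduction.

We shall split an optimal invariant measure into finitely many ergodic pieces. An irreducible piece turns out to be deterministic already. The costs of any other piece are reproduced by deterministic policies running on disjoint null sets.

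**Definition 4** For an invariant probability measure $\mu$, let
$$H(\mu):=\{h\in L^\infty(\mu):h\mu\text{ is invariant}\}.$$
This space contains the constants. Its dimension $r(\mu)$ is the *rank* of $\mu$.

Let $C(\mu)$ be the closure in $L^1(\mu)$ of $\{Du:u\text{ bounded}\}$. Its annihilator is $H(\mu)$. By the Hahn–Banach theorem, $C(\mu)$ has codimension $r(\mu)$ when the rank is finite. In particular,
$$r(\mu)=1\quad\Longrightarrow\quad C(\mu)=\{g\in L^1(\mu):\langle\mu,g\rangle=0\}. \tag{3}$$

**Lemma 1** *Under Hypothesis 1, there is an invariant probability measure $\mu$ of finite rank with $\langle\mu,d_i\rangle\le k_i$ for $0\le i\le m$.*

*Proof* Let $M$ be the convex set of invariant probability measures that satisfy these $m+1$ inequalities. For each $n$, choose a feasible pair with $J_0<k_0+1/n$. Then choose an occupation measure $\mu_n$ of that pair, with horizon at least $n$, such that $\langle\mu_n,d_i\rangle\le k_i+1/n$ for all $i$.

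By Hypothesis 1(b), the sequence $(\mu_n)$ is tight on $\mathbb K$, so it has a weak limit point. By (1) and Hypothesis 1(d), this limit annihilates $Du$ for every bounded continuous $u$, and is therefore invariant. It lies in $M$ because $d_0,\dots,d_m$ are nonnegative and lower semicontinuous. The same argument, applied to sequences in $M$, shows that $M$ is weakly compact.

By the Krein–Milman theorem, $M$ has an extreme point $\mu$. If $r(\mu)>m+2$, some nonzero $h\in H(\mu)$ with $|h|\le1$ satisfies $\langle\mu,h\rangle=0$ and $\langle\mu,hd_i\rangle=0$ for $0\le i\le m$. Then $(1\pm h)\mu\in M$, a contradiction. □

**Lemma 2** *Let $\mu=p\otimes\varphi$ be an invariant probability measure of finite rank.*

(a) *$\mu$ is a finite convex combination of invariant probability measures of rank one.*

(b) *$\mu$ is a finite convex combination of ergodic probability measures $p_l\otimes\varphi$ of finite rank, with the $p_l$ mutually singular.*

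*Proof* Suppose that $h\in H(\mu)$ is a probability density with essential infimum $0$. Multiplication by $h$ embeds $H(h\mu)$ in $H(\mu)$, and the image does not contain $1$. Hence $r(h\mu)<r(\mu)$. Both parts now follow by induction on the rank.

(a) If $r(\mu)>1$, take a nonzero $g\in H(\mu)$ of mean zero. Let $s>0$ and $-t<0$ be its essential supremum and infimum. Then
$$\mu=\tfrac{s}{s+t}(1-g/s)\mu+\tfrac{t}{s+t}(1+g/t)\mu,$$
and both measures on the right have smaller rank.

(b) If $\mu$ is not ergodic, take an absorbing set $N$ with $0<p(N)<1$. The functions $P1_N\ge1_N$ have the same $p$-integral, so they agree almost everywhere. Thus $P(1_Nu)=1_NPu$ almost everywhere for each bounded $u$, which gives $1_N\in H(\mu)$. Now split $\mu$ into its normalized restrictions to the states in $N$ and to the states outside $N$. Both have smaller rank. □

**Lemma 3** *Assume Hypothesis 2. Let $\mu=p\otimes\varphi$ be an ergodic probability measure of finite rank. Suppose that some set $S$ with $p(S)>0$ meets no $p$-null absorbing set. Then $\mu=p\otimes f$ for a selector $f$.*

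*Proof* Put $R:=\sum_{t\ge0}2^{-t-1}P^t$, and let $\|\cdot\|$ be the norm of $L^1(p)$.

*Step 1: $p\times p\ll p\otimes R$.* If $p(B)>0$, the set $N_B:=\{x:R(B|x)=0\}$ is absorbing and disjoint from $B$. By ergodicity it is null, so it misses $S$. A chain started in $N_B$ therefore never visits $S$; that is, $N_B\subset N_S$. Hence $p\ll R(\cdot|x)$ for every $x$ outside the null set $N_S$, and Fubini's theorem gives the claim.

*Step 2: the space $Z:=\{g\in L^1(\mu):g(\cdot,\varphi)=0\ p\text{-a.e.}\}$ meets $C(\mu)$ only in $0$.* Let $Du_n\to g\in Z$ in $L^1(\mu)$. Integrating with respect to $\varphi$ gives $\|u_n-Pu_n\|\to0$. Since $D$ annihilates constants, we may assume that $0$ is a median of $u_n$ under $p$.

Put $v_n:=u_n^+$. The function $v_n-Pv_n$ has integral zero and is at most $|u_n-Pu_n|$, because $Pv_n\ge(Pu_n)^+$. As $P$ is a contraction of $L^1(p)$ and $\sum_t t2^{-t-1}=1$, we obtain
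$$\|v_n-Rv_n\|\le\|v_n-Pv_n\|\le2\|u_n-Pu_n\|\to0. \tag{4}$$
Fix $\varepsilon>0$, and let $B_n:=\{u_n\le0\}$ and $F_n:=\{u_n>\varepsilon\}$. Since $v_n=0$ on $B_n$,
$$\varepsilon\,(p\otimes R)(B_n\times F_n)\le\int_{B_n}Rv_n\,dp\le\|v_n-Rv_n\|\to0.$$
Step 1 gives $p(B_n)p(F_n)\to0$, and $p(B_n)\ge1/2$. Thus $v_n\to0$ in probability, and by (4) so does $Pv_n$. By Jensen's inequality,
$$\int\min(Qv_n,1)\,d\mu\le\int\min(Pv_n,1)\,dp\to0.$$
Hence $D(u_n^+)\to0$ in $\mu$-probability. The same reasoning applies to $u_n^-$, so $g=0$.

*Step 3.* By Step 2, $\dim Z\le r(\mu)<\infty$. Take a Borel injection $\theta:\mathbb A\to[0,1]$ and put
$$g(x,a):=\theta(a)-\int\theta(b)\,\varphi(db|x),\qquad F:=\{x:|g|(x,\varphi)>0\}.$$
The measure $p=pP$ is nonatomic by Hypothesis 2. If $p(F)>0$, then $F$ contains infinitely many disjoint sets $F_j$ of positive measure. The functions $1_{F_j}(x)g(x,a)$ would then be linearly independent in $Z$, which is impossible. So $p(F)=0$.

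Apply (2) to $|g|$ to get a selector $f$. For $x\notin F$, we have $\theta(a)=\theta(f(x))$ for $\varphi(\cdot|x)$-almost every $a$. This means that $\varphi(\cdot|x)=\delta_{f(x)}$. □

**Definition 5** Let $\mu$ be a probability measure for which $d_0,\dots,d_m$ are integrable, and let $G\subset\mathbb X$. A selector and an initial distribution *realize $\mu$ in $G$* if, under them, all states $x_t$ lie in $G$ almost surely and $\langle\gamma_T,d_i\rangle\to\langle\mu,d_i\rangle$ for $0\le i\le m$.

**Remark 1** Suppose that finitely many pairs $(f_j,\nu_j)$ realize $\mu_j$ in disjoint sets $G_j$. Let $f$ be a selector equal to $f_j$ on $G_j$. The pairs $(f,\nu_j)$ and $(f_j,\nu_j)$ generate the same process. Hence $(f,\sum\alpha_j\nu_j)$ realizes the convex combination $\sum\alpha_j\mu_j$ in $\bigcup G_j$.

**Lemma 4** *Let $\mu=p\otimes\varphi$ be an invariant probability measure of rank one for which $d_0,\dots,d_m$ are integrable, and let $p(G)=1$. There is a set $S$ with $p(S)>0$ such that $\mu$ can be realized in $N\cap G$ whenever $N$ is absorbing for $\varphi$ and meets $S$.*

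*Proof* We build one penalty whose average can stay bounded only if all the costs converge to the right values. By (3), there are bounded functions $u_{i,n}$ such that
$$e_{i,n}:=|d_i-\langle\mu,d_i\rangle-Du_{i,n}|\quad\text{satisfies}\quad\langle\mu,e_{i,n}\rangle\le4^{-n}.$$
Let $\Psi:=\sum_{i=0}^m\sum_{n\ge1}2^ne_{i,n}$ at pairs $(x,a)$ with $x\in G$, and $\Psi:=\infty$ elsewhere. Put $\psi:=\Psi(\cdot,\varphi)$ and $\kappa:=m+2$. Then $\int\psi\,dp\le\kappa-1$.

Define $V_0:=0$ and $V_{n+1}:=(\psi+PV_n-\kappa)^+$. These functions are $p$-integrable and increase to a limit $V$ with values in $[0,\infty]$. Integrating the inequality
$$V_{n+1}+\kappa1_{\{V_{n+1}>0\}}\le\psi+PV_n,$$
and using $pP=p$ and $V_n\le V_{n+1}$, we get $\kappa\,p(V_{n+1}>0)\le\kappa-1$. Hence $S:=\{V=0\}$ has measure at least $1/\kappa$. By monotone convergence, $\psi+PV\le V+\kappa$ everywhere.

Let $N$ be absorbing and let $x_0\in N\cap S$. Put $W:=V$ on $N$ and $W:=\infty$ off $N$. We still have $\psi+PW\le W+\kappa$ everywhere. By (2), applied to $\Psi+QW$, there is a selector $f$ with
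$$\Psi(x,f)+QW(x,f)\le W(x)+\kappa\quad\text{for all }x.$$
Use $f$ from the initial state $x_0$. Since $W(x_0)=0$, iteration gives
$$T\langle\gamma_T,\Psi\rangle+\mathrm E\,W(x_T)\le\kappa T\quad\text{for all }T\ge1.$$
The left side is finite, so the states remain in $N\cap G$ almost surely. Moreover, $\langle\gamma_T,e_{i,n}\rangle\le\kappa2^{-n}$, and (1) yields
$$|\langle\gamma_T,d_i\rangle-\langle\mu,d_i\rangle|\le\kappa2^{-n}+2\|u_{i,n}\|_\infty/T.$$
Let $T\to\infty$ and then $n\to\infty$. □

*End of the proof of Theorem 1* (a) Let $\mu^*$ be given by Lemma 1. Any pair that realizes $\mu^*$ has $J_i\le k_i$ for $0\le i\le m$, and so is optimal.

Decompose $\mu^*$ as in Lemma 2(b). Here and below we discard terms of weight zero, so the costs are integrable for every piece. The state marginals of the pieces are carried by disjoint sets. By Remark 1, it suffices to realize each piece $\mu=p\otimes\varphi$ in a prescribed set $G$ with $p(G)=1$.

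*Case 1: some set of positive $p$-measure meets no $p$-null absorbing set.* By Lemma 3, $\mu=p\otimes f$. The pair $(f,p)$ generates a stationary process, and so realizes $\mu$ in $G$.

*Case 2: every set of positive $p$-measure meets a $p$-null absorbing set.* By Lemma 2(a), $\mu=\sum_j\alpha_j\mu_j$, where each $\mu_j=p_j\otimes\varphi_j$ has rank one. Write $\mu_j=h_j\mu$ with $h_j\ge0$ bounded. We may take
$$\varphi_j(da|x)=h_j(x,a)\,\varphi(da|x)/h_j(x,\varphi)$$
where the denominator is positive, and $\varphi_j(\cdot|x)=\varphi(\cdot|x)$ elsewhere. Then $p_j\ll p$, and every set absorbing for $\varphi$ is absorbing for $\varphi_j$.

We choose $p$-null sets $N_1,N_2,\dots$ in turn. At stage $j$, the set $G_j:=G\setminus\bigcup_{l<j}N_l$ has full $p_j$-measure. Lemma 4, applied to $\mu_j$ and $G_j$, gives a set $S_j$ with $p_j(S_j)>0$, and hence $p(S_j)>0$. So $S_j$ meets a $p$-null absorbing set $N_j$, and $\mu_j$ can be realized in $N_j\cap G_j$. These sets are disjoint subsets of $G$. By Remark 1, $\mu$ can be realized in $G$.

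(b) Consider again a piece $p\otimes\varphi$. By the Lebesgue decomposition, there is a $p$-null set $L$ such that the restriction of $\lambda$ to $\mathbb X\setminus L$ is absolutely continuous with respect to $p$. Since $pP=p$, the set $S:=\{x:P(L|x)=0\}$ has full measure. For $x\in S$ we have $P(\cdot|x)\ll p$, so $x$ lies in no null absorbing set. Thus every piece falls under Case 1. The pair $(f,\nu)$ built in (a) then satisfies $\nu\otimes f=\mu^*$, which is stable. □

## 4 Examples

**An example with a stable deterministic optimal policy** Consider a one-product inventory with capacity $b$ and dynamics $x_{t+1}=x_t+a_t-\xi_t$. The demands $\xi_t$ are independent and have a common density on $[0,s]$. Let $\mathbb X=[-s,b]$, and admit the orders $a\ge0$ with $0\le x+a\le b$. Then $\mathbb K$ is compact, and $Q$ is weakly continuous and dominated by Lebesgue measure. Theorem 1(b) applies to all nonnegative continuous costs for which CP is feasible.

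**An example in which no finitely randomized control is stable** In this model the state records all past actions, and the state space forces them to look independent and uniform.

**Theorem 2** *For every $m\ge0$, there is a model with $\mathbb A=[0,1]$ that satisfies Hypotheses 1 and 2 and has the following property. If $\varphi$ is a control and $\eta\otimes\varphi$ is invariant for some nonzero finite signed measure $\eta$, then $\varphi(\cdot|x)$ is Lebesgue measure for $|\eta|$-almost every $x$. In particular, no $n$-randomized control, for any $n$, has a nonzero stable measure.*

*Proof* Let $Y:=([0,1]^2)^{\mathbb N}$, with the left shift $\sigma$ and the product Lebesgue measure $\Lambda$. Let $\ell$ be Lebesgue measure on $[0,1]$. Denote by $\Gamma$ the set of $y\in Y$ such that
$$\frac1T\sum_{t<T}w(\sigma^ty)\to\int w\,d\Lambda\quad\text{for every continuous }w:Y\to\mathbb R. \tag{5}$$
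By Birkhoff's ergodic theorem and the separability of the space of continuous functions, $\Gamma$ is a Borel set with $\Lambda(\Gamma)=1$. Also $\sigma^{-1}\Gamma=\Gamma$, and preimages of compact sets under $\sigma$ are compact. By inner regularity, we can choose compact sets $Y_1\subset Y_2\subset\dots\subset\Gamma$ with
$$\Lambda(Y_n)\ge1-2^{-n},\qquad\sigma^{-1}Y_n\subset Y_{n+1}.$$

Define
$$\mathbb X:=\bigcup_nY_n,\qquad\mathbb K:=\mathbb X\times[0,1],\qquad c(x,a):=\min\{n:x\in Y_n\},$$
and let $d_i:=0$ and $k_i:=0$ for $1\le i\le m$. From the pair $(x,a)$, the next state is the sequence $((a,\xi),x)$, obtained by placing $(a,\xi)$ in front of $x$, where $\xi$ has law $\ell$. This sequence lies in $\sigma^{-1}\{x\}\subset\mathbb X$.

The kernel is nonatomic, and it is weakly continuous by dominated convergence. Each sublevel set of $c$ is empty or of the form $Y_n\times[0,1]$, and so is compact. The measure $\Lambda\times\ell$ is invariant and has cost at most $\sum_{n\ge0}2^{-n}=2$, so CP is feasible. Hypotheses 1 and 2 therefore hold. The regularity condition of González-Hernández and Villarreal on $\mathbb A$ also holds, since $\mathbb A$ is a compact metric space.

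Now let $\eta\otimes\varphi$ be invariant, with $\eta\ne0$. For continuous $w$ on $Y$ we have $Q(w\circ\sigma)(x,a)=w(x)$. Hence $\int w\circ\sigma\,d\eta=\int w\,d\eta$. Iterating, averaging, and using (5) with dominated convergence, we get
$$\int w\,d\eta=\eta(\mathbb X)\int w\,d\Lambda.$$
Thus $\eta$ is a nonzero multiple of $\Lambda$, and we may assume $\eta=\Lambda$.

If $(x,a)$ has law $\Lambda\otimes\varphi$, invariance says that $((a,\xi),x)$ has law $\Lambda$. Under $\Lambda$, the coordinate $a$ is uniform and independent of $x$. Therefore $\Lambda\otimes\varphi=\Lambda\times\ell$. □

**Remark 2** The example locates the gap in González-Hernández and Villarreal (2009). Their Lemma 2 splits a randomized control at a single state. This changes the kernel $\varphi$ but not the measure $\nu^*\otimes\varphi$. Their Lemma 4 then transfers extreme points from kernels to measures, although the map $\varphi\mapsto\nu^*\otimes\varphi$ is not injective. In our example, their set $\nu^*\otimes\Phi'$ consists of the single point $\Lambda\times\ell$, while its asserted set of extreme points $\nu^*\otimes\Phi'_{m+1}$ is empty. Theorem 1(a) still provides a deterministic optimal policy here, but that policy has no invariant distribution.
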